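# A Short Proof of Ruhe's Convergence Theorem for Splitting Iterations

Claude

*Autonomous unpublished manuscript*

Ruhe's convergence theorem for eigenvalue iterations based on a splitting $A-\mu_sB=V_s-H_s$ is given a shorter proof. The hypotheses are the original ones: $A$ is Hermitian, $B$ is positive definite, the $V_s$ are nonsingular and uniformly bounded, and the Hermitian parts of $V_s+H_s$ are uniformly positive definite. Both the decrease of the Rayleigh quotients and the decay of the residuals are read off from one pair of identities. When the first Rayleigh quotient lies below the second eigenvalue, the same identities give a linear rate and convergence of the unnormalized vectors.

## 1. Introduction

We consider the computation of the lowest eigenvalue of

$$(A-\lambda B)\,x=0, \tag{1.1}$$

where $A$ and $B$ are real symmetric or complex Hermitian matrices of order $n$, and $B$ is positive definite. The eigenvalues are $\lambda_1\leqslant\cdots\leqslant\lambda_n$, with $B$-orthonormal eigenvectors $u_1,\ldots,u_n$. We write $\|\cdot\|$ for the Euclidean norm and its matrix norm, and $\|x\|_B=(Bx,x)^{1/2}$. To a vector $x_s\neq0$ belong the Rayleigh quotient and the normalized residual

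$$\mu_s=(Ax_s,x_s)/(Bx_s,x_s),\qquad r_s=(A-\mu_sB)\,x_s/\|x_s\|_B. \tag{1.2}$$

Note that $\lambda_1\leqslant\mu_s\leqslant\lambda_n$.

Ruhe [8], following his work on SOR methods [7], studied iterations which obtain $x_{s+1}$ from a splitting

$$A-\mu_sB=V_s-H_s. \tag{1.3}$$

His main result [8, Theorem 1] gives conditions on (1.3) under which $\mu_s$ decreases and $r_s\to0$. Later work has treated related iterations under other assumptions. Sharp rates are known when $A$ is positive definite and the preconditioner approximates its inverse [1, 4], and convergence of preconditioned steepest descent with a Rayleigh–Ritz step is proved in [3]. For Ruhe's theorem itself, the simplest earlier proof we know is the one printed in [8], and we compare with that. (It refers back to [7], which we have not been able to consult.)

That proof has two computational parts. First, a quadratic form is expanded and regrouped to show that the step $x_s-x_{s+1}$ is small relative to $x_{s+1}$. This bounds the residual of $x_s$, but relative to the length of the wrong vector. A second argument, valid for large $s$, is then needed to compare the lengths of consecutive iterates.

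We use the fact that the matrix (1.3) sends the old iterate to $V_s$ times the step, and the new iterate to $H_s$ times the step. The sum of these two relations reduces Ruhe's first part to a difference of squares. The relation for the new iterate gives a residual that is already correctly normalized, so his second part is not needed.

The ingredients have precedents. The descent inequality (2.6) below is Ruhe's. For linear systems, the positivity condition is that of the Householder–John theorem (see [6]), and the difference of squares is the device behind the energy identity for two-layer schemes in Samarskii [9]. Pairing a decrease estimate with a gradient bound at the new iterate is a standard pattern in optimization; see Attouch, Bolte, and Svaiter [2]. Our contribution is to combine these devices in the present setting. No result from these sources is assumed.

Section 2 contains the theorem and its complete proof. Section 3, which is not needed for that proof, draws a rate of convergence from the same identities.

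## 2. Formulation of the Algorithm and Proof of Convergence

Starting from $x_1\neq0$, we choose at each step a splitting (1.3) with $V_s$ nonsingular, and solve

$$V_sx_{s+1}=H_sx_s. \tag{2.1}$$

The splitting may vary arbitrarily with $s$, and need not be Hermitian.

**Theorem 1** (Ruhe). *Suppose that there are constants $\delta>0$ and $M$ such that, for all $s$,*

$$\lambda_{\min}\big((V_s+H_s)+(V_s+H_s)^*\big)\geqslant2\delta \tag{2.2}$$

*and*

$$\|V_s\|\leqslant M. \tag{2.3}$$

*Then no $x_s$ vanishes, $\mu_{s+1}<\mu_s$ unless $x_s$ is an eigenvector, and $r_s\to0$. The $\mu_s$ converge to an eigenvalue of (1.1), which is $\lambda_1$ if $\mu_1<\lambda_2$.*

The exception to strict decrease is tacit in [8]. It cannot be avoided, since an eigenvector is a fixed point of (2.1).

*Proof.* Consider a step from $x=x_s\neq0$ to $y=x_{s+1}$. Put $p=x-y$ and $C=A-\mu_sB=V_s-H_s$. Since $V_sy=H_sx$,

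$$Cx=V_sp,\qquad Cy=H_sp. \tag{2.4}$$

Add these equations and take the inner product with $p$. As $C$ is Hermitian and $(Cx,x)=0$, condition (2.2) gives

$$\delta\|p\|^2\leqslant\operatorname{Re}\,((V_s+H_s)p,p)=\operatorname{Re}\,(C(x+y),x-y)=-(Cy,y). \tag{2.5}$$

Thus $y\neq0$, for otherwise $p=0$ and $x=0$. By the definition of $\mu_{s+1}$, (2.5) reads

$$\delta\|p\|^2/\|y\|_B^2\leqslant\mu_s-\mu_{s+1}. \tag{2.6}$$

Hence $\mu_{s+1}\leqslant\mu_s$, strictly unless $Cx=V_sp=0$. Being bounded below, the $\mu_s$ have a limit $\mu$, so both sides of (2.6) tend to zero. The second equation in (2.4) now gives

$$r_{s+1}=H_s\,\frac{p}{\|y\|_B}+(\mu_s-\mu_{s+1})\,\frac{By}{\|y\|_B}\;\longrightarrow\;0,$$

because $H_s=V_s-A+\mu_sB$ and $By/\|y\|_B$ are bounded.

Finally, $(A-\mu B)\,x_s/\|x_s\|_B\to0$, so $A-\mu B$ is singular and $\mu$ is an eigenvalue. If $\mu_1<\lambda_2$, it can only be $\lambda_1$. ∎

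## 3. Rate of Convergence

Since the new residual is expressed through $H_s$, it is natural to measure the quality of a splitting by a constant $\gamma>0$ such that

$$\|H_sp\|_{B^{-1}}^2\leqslant\gamma\,\operatorname{Re}\,((V_s+H_s)p,p)\qquad\text{for all $s$ and $p$}. \tag{3.1}$$

Under the hypotheses of Theorem 1 such a constant always exists. If $L>0$ is a bound for all $\|H_s\|$, we may take $\gamma=\|B^{-1}\|L^2/\delta$.

The rate in [8, Section 3] is asymptotic. The following bound holds from the first step, though we do not claim that it is sharp. It comes from Temple's inequality [10], which is also used for a related purpose in [3]; see [5, Chap. 3] for its theory. We include the derivation.

**Theorem 2.** *Assume (2.2), (2.3), and $\mu_1<\lambda_2$, and let $\gamma$ satisfy (3.1). Then, for every $s$,*

$$\mu_{s+1}-\lambda_1\leqslant\frac{\gamma}{\gamma+\lambda_2-\mu_1}\,(\mu_s-\lambda_1), \tag{3.2}$$

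*and $x_s\to c\,u_1$ for some scalar $c\neq0$.*

*Proof.* Keep the notation of the preceding proof, and write $y/\|y\|_B=\sum_i\eta_iu_i$. The weights $w_i=|\eta_i|^2$ have sum 1, and $\sum_iw_i\lambda_i=\mu_{s+1}$. Therefore

$$\begin{aligned}
\|Cy\|_{B^{-1}}^2/\|y\|_B^2
&=\sum_iw_i(\lambda_i-\mu_s)^2\;\geqslant\;\sum_iw_i(\lambda_i-\mu_{s+1})^2\\
&=\sum_iw_i(\lambda_i-\lambda_1)(\lambda_i-\lambda_2)+(\mu_{s+1}-\lambda_1)(\lambda_2-\mu_{s+1})\\
&\geqslant(\mu_{s+1}-\lambda_1)(\lambda_2-\mu_1),
\end{aligned}$$

since the last sum has no negative term and $\mu_{s+1}\leqslant\mu_1$. By (2.4), (3.1), and the equalities in (2.5), the left side is at most $\gamma(\mu_s-\mu_{s+1})$. Rearranging gives (3.2).

Next put $t_s=\|x_s-x_{s+1}\|_B/\|x_{s+1}\|_B$. By (2.6), $t_s^2\leqslant\|B\|(\mu_s-\lambda_1)/\delta$, so (3.2) implies $\sum t_s<\infty$. The positive numbers $\|x_s\|_B/\|x_{s+1}\|_B$ differ from 1 by at most $t_s$. Their product thus converges to a positive number, and $\|x_s\|_B$ has a finite positive limit.

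It follows that $\sum\|x_s-x_{s+1}\|_B<\infty$, so $x_s$ converges to a nonzero vector. Its Rayleigh quotient is $\lambda_1$, which is simple because $\lambda_1\leqslant\mu_1<\lambda_2$. The limit is therefore a multiple of $u_1$. ∎

**Example.** *Poisson solver* (cf. [8, Example 2]). Let $B=I$ and $A=-\Delta_h+P$, where $\Delta_h$ is the five-point Laplacian and $P$ is real and diagonal. For a fixed real $\kappa$, take

$$V_s=-\Delta_h+(\kappa-\mu_s)I,\qquad H_s=H=\kappa I-P.$$

Suppose that $\mu_1<\lambda_2$, and that $\kappa$ is so large that

$$\delta:=\kappa-\max_iP_{ii}-(\mu_1-\lambda_1)>0.$$

Then $H\geqslant\delta I$ in the sense of quadratic forms. Whenever $\mu_s\leqslant\mu_1$, we also have $V_s=A-\mu_sI+H\geqslant\delta I$. In that case $V_s$ is nonsingular and (2.2) holds at step $s$, so (2.6) gives $\mu_{s+1}\leqslant\mu_s$. By induction this is true at every step, and (2.3) holds because the $\mu_s$ are bounded. Moreover,

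$$\|Hp\|^2\leqslant\|H\|\,(Hp,p)\leqslant\|H\|\,((V_s+H)p,p).$$

Theorem 2 thus applies with $\gamma=\kappa-\min_iP_{ii}$. The norm of $V_s$, which grows like $h^{-2}$, does not enter the factor in (3.2). For such shifts, this is a nonasymptotic counterpart of Ruhe's observation that the rate depends on the potential and the eigenvalue separation rather than on the mesh.
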